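\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\FW}{\mathbb{FW}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{Terminal Faces and Sharp Step Bounds for\\ Partial Facial Reduction of Arbitrary Factor Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
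Partial facial reduction (partial FR) looks for exposing matrices in a subcone of the positive semidefinite cone. For semidefinite relaxations of programs in $n$ binary variables, Hu and Xu proved that the scaled diagonally dominant (SDD) cone always ends at a face given by fixed variables and groups of equal variables. They also showed that it can need $n$ steps at singularity degree two.

We extend the structure theorem from SDD, which is factor width two, to every factor width. A terminal face is given by fixed, equal and complementary variables together with sparse equations, and every equation not implied by the first three types is strictly balanced. We characterize the faces that occur. Within a large class of cones, we also determine exactly which ones never leave an equation of the last type.

We then show that, for $2\le k\le n$ and $d\ge1$, the largest number of factor-width-$k$ steps on a relaxation of singularity degree at most $d$ is exactly $\min\{n,\,n-k+d+1\}$. In particular, SDD can need $n$ steps at singularity degree one. This happens even for linear constraints imposed in both linear and squared form.
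\end{abstract}

\section{Introduction}

A feasible semidefinite program (SDP) without a Slater point can be regularized by facial reduction \cite{BW}. The least number of steps needed is the singularity degree, which also controls error bounds \cite{Sturm}. Since each step is itself an SDP, Permenter and Parrilo \cite{PP} proposed to take exposing matrices from a simpler subcone of the positive semidefinite (PSD) cone. The usual choices are the diagonally dominant (DD) cone and the factor-width cones $\FW_k$, of which $\FW_2$ is the SDD cone \cite{Boman}.

Hu and Xu \cite{HX} analyzed this method for relaxations of binary programs. Their structure theorem \cite[Corollary~3.2]{HX} says that the terminal face of SDD-partial FR records only fixed variables and groups of equal variables. Its proof uses kernel bases with disjoint supports, and they observe that such bases need not exist for $k\ge3$. For even $n$, they also construct a relaxation of singularity degree two on which SDD-partial FR takes $n$ steps \cite[Theorem~4.1]{HX}. That example collapses to one step when its defining equations are also imposed in linear form. Three questions remain. What are the terminal faces for $k\ge3$? Which property of the SDD cone makes its faces combinatorial? How long can partial FR run for a given width and singularity degree?

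Our main structural result answers the first question. Write equations in $\pm1$ variables, and call an equation strictly balanced if each coefficient is smaller in absolute value than the others combined. At termination, every equation of the face is strictly balanced or follows from relations $x_i=0$, $x_i=1$, $x_i=x_j$ and $x_i+x_j=1$ that hold on the face. For $k=2$ the first alternative cannot occur, and we recover the theorem of Hu and Xu. For $k=3$ exactly one more family of equations is needed, namely $x_l=\alpha x_i+\beta x_j$ with $\alpha,\beta>0$ and $\alpha+\beta>1$. We also give a necessary and sufficient condition for a face to occur.

The same notion answers the second question. Under a mild closure condition, a cone always yields combinatorial faces if and only if none of its strictly balanced generators has a binary solution. This covers cones strictly larger than SDD, including some with dense generators.

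For the third question, we find the exact worst case $\min\{n,n-k+d+1\}$. For $d<k$, the extremal relaxation is reduced in only $d$ steps by $\FW_{k+1}$, so the whole gap can occur between consecutive widths. A second family, defined by linear equations, has singularity degree one and forces $n$ DD or SDD steps for every $n\ge2$, with the linear form of the equations included.

Several other works are closely related. Hu, Smith and Xu \cite{HSX} use linear programming to find a face that contains the feasible binary points and lies inside every face exposed by $\FW_k$. They do not describe the terminal $\FW_k$ faces or count steps. We adopt their device of keeping the original coordinates and imposing each face by equations. Hu \cite{HuShor,HuRLT} determines worst-case singularity degrees of Shor and equality-generated SDP--RLT relaxations, which concern full facial reduction. Balanced vectors come from the study of null spaces of correlation matrices \cite{DP,BP,SCPW}. That theory applies to the minimal face, which has a feasible matrix in its relative interior. A terminal face of partial FR need not have one.

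\paragraph{Organization.}
Section~\ref{sec:prelim} sets up the relaxations and the procedure. Section~\ref{sec:structure} proves the structure theorem, its converse and the classification of cones. Section~\ref{sec:length} determines the maximum number of steps. Section~\ref{sec:linear} presents the linearly constrained family.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We index $\R^{n+1}$ and the space $\Sym^{n+1}$ of symmetric matrices by $0,\dots,n$, and $\R^n$ and $\Sym^n$ by $1,\dots,n$. Unit vectors are written $e_i$, and $E_{ij}:=\frac12(e_ie_j^T+e_je_i^T)$. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries. For any set $S$, we put $S^\perp:=\spn(S)^\perp$, using the trace inner product for matrices.

We identify a subspace $\cV\subseteq\R^{n+1}$ with the face $\{Y\succeq0\mid\range(Y)\subseteq\cV\}$. A vector $g\in\R^{n+1}$ is read as the equation $g_0+\sum_{i\ge1}g_ix_i=0$, and the vectors in $\cV^\perp$ are the \emph{equations of the face}. A \emph{binary solution} of $g$ is a solution in $\{0,1\}^n$.

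\subsection{SDP relaxations and sign coordinates}

The normalization and arrow constraints define the affine space
\[
\cA:=\{Y\in\Sym^{n+1}\mid Y_{00}=1,\ Y_{ii}=Y_{0i}\ (i=1,\dots,n)\}.
\]
As in \cite{HX}, a \emph{relaxation} of a nonempty set $P\subseteq\{0,1\}^n$ is a system $L\cap\Sym^{n+1}_+$, where $L\subseteq\cA$ is affine and contains $\binom1x\binom1x^T$ for all $x\in P$.

The vectors $s_0:=e_0$ and $s_i:=2e_i-e_0$ $(i\ge1)$ form a basis of $\R^{n+1}$. We have $s_i^T\binom1x=\pm1$ for binary $x$, and
\begin{equation}\label{eq:unit}
Y\in\cA\quad\Longleftrightarrow\quad s_i^TYs_i=1\quad(i=0,\dots,n).
\end{equation}
The coefficients in the expansion $g=\sum_i\hat g_is_i$ are
\begin{equation}\label{eq:hat}
\hat g_0=g_0+\tfrac12\sum_{i\ge1}g_i,\qquad \hat g_i=\tfrac12g_i\quad(i\ge1).
\end{equation}
The vectors $s_i\pm s_j$ with $i\ne j$ are called \emph{pair vectors}. They represent the equations $x_i=0$, $x_i=1$, $x_i=x_j$ and $x_i+x_j=1$.

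\emph{Switching} at $\bar x\in\{0,1\}^n$ is the linear involution $T$ of $\R^{n+1}$ that replaces $z_i$ by $z_0-z_i$ whenever $\bar x_i=1$. It satisfies $Te_0=\binom1{\bar x}$ and $T^Ts_i=\pm s_i$. By \eqref{eq:unit}, the map $Y\mapsto TYT^T$ preserves $\cA$.

\subsection{Partial facial reduction}

A \emph{generator set} is a finite union $G$ of linear subspaces of $\R^{n+1}$ with $e_0\in G$. It defines the cone $\cK(G)$ of finite sums of matrices $gg^T$ with $g\in G$; cones of this type are used in \cite[Section~3.2]{PP}. The $k$-sparse vectors generate $\FW_k$, and the multiples of $e_i$ and $e_i\pm e_j$ generate the DD cone.

Following \cite[Section~4]{HSX}, we represent the problem on a face $\cV$ by
\[
L_{\cV}:=\{Y\in L\mid\range(Y)\subseteq\cV\}.
\]
One step of \emph{$\cK(G)$-partial FR} replaces $\cV$ by
\begin{equation}\label{eq:step}
\Phi_G(\cV):=\cV\cap\bigcap\bigl\{\ker(W)\mid W\in\cK(G)\cap L_{\cV}^\perp\bigr\}.
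\end{equation}
Any single $W$ in the relative interior of $\cK(G)\cap L_\cV^\perp$ gives this intersection. We start from $\R^{n+1}$ and count the steps that change the face. The last face is the \emph{terminal face}. All faces in the sequence contain the feasible set. We write $\Phi_k$ for the step of $\FW_k$ and $\Psi:=\Phi_{n+1}$ for the \emph{full step}.

\begin{lem}[Basic properties]\label{lem:basic}
Let $V$ be a basis matrix of $\cV$ with $r$ columns, and put $\widetilde L:=\{R\in\Sym^r\mid VRV^T\in L\}$.
\begin{enumerate}
\item[(i)] If the columns of $V$ have disjoint supports, then $\Phi_k(\cV)$ is the face obtained by searching $\widetilde L^\perp$ for matrices of factor width at most $k$. The analogous statement holds for DD if, in addition, $V$ has entries in $\{0,\pm1\}$.
\item[(ii)] If $r\le k$, then $\Phi_k(\cV)=\Psi(\cV)$.
\item[(iii)] The map $\Phi_G$ preserves inclusion. The singularity degree equals the number of steps taken by $\Psi$.
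\end{enumerate}
\end{lem}

\begin{proof}
We have $W\in L_\cV^\perp$ if and only if $V^TWV\in\widetilde L^\perp$. Thus \eqref{eq:step} searches $\widetilde L^\perp$ using the generators $V^TG$. In (i), these are exactly the $k$-sparse vectors, or the DD generators, of $\R^r$. In (ii), $V$ has $r\le k$ independent rows, so $V^TG=\R^r$.

A smaller $\cV$ gives a larger $L_\cV^\perp$, which proves monotonicity; compare \cite[Lemma~3.4]{HuRLT}. By induction, the $t$th face of any facial-reduction sequence contains $\Psi^t(\R^{n+1})$. The iterates of $\Psi$ form such a sequence and end at the minimal face \cite{BW}, so they form a shortest one.
\end{proof}

\begin{remark}[Choice of coordinates]
By (i), our procedure is exactly that of \cite{HX} for DD and SDD. For $k\ge3$, imposing $\FW_k$ on the reduced matrix gives a procedure that depends on the basis \cite[Remark~2.1]{HX}. The rule \eqref{eq:step} does not, and Section~\ref{sec:structure} refers to this rule. The step counts hold under both conventions; see Remark~\ref{rem:bases}.
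\end{remark}

\section{Structure of terminal faces}\label{sec:structure}

We first describe the terminal faces of $\FW_k$-partial FR. We then determine which faces occur, and use both results to classify search cones.

\subsection{Faces identified by factor-width-$k$ partial FR}

A vector $g\in\R^{n+1}$ is \emph{strictly balanced} if
\[
|\hat g_i|<\sum_{j\ne i}|\hat g_j|\qquad(i=0,\dots,n).
\]
Suppose that $g\ne0$ has a binary solution $x$. The numbers $\hat g_i\,s_i^T\binom1x$ then sum to zero. Hence $g$ is strictly balanced if and only if at least two of them are positive and at least two are negative. In particular,
\begin{equation}\label{eq:three}
\text{a strictly balanced equation with a binary solution involves at least three variables.}
\end{equation}

\begin{lem}[Equations at termination]\label{lem:terminal}
Let $\cV$ be the terminal face of $\cK(G)$-partial FR. Then $\cV^\perp$ is spanned by vectors of $G$, and every $x\in P$ solves every equation in $\cV^\perp$. Moreover, if $g_t\in G$ and $\sum_tg_tg_t^T\in L_\cV^\perp$, then every $g_t$ lies in $\cV^\perp$.
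\end{lem}

\begin{proof}
The kernel of $\sum_tg_tg_t^T$ is $\bigcap_tg_t^\perp$. Thus each step adds generators to the equations of the face, which gives the first claim. Together with $\Phi_G(\cV)=\cV$, it also gives the last claim. Finally, $\binom1x\in\cV$ for $x\in P$ because the face contains the feasible set.
\end{proof}

The next lemma takes the place of the disjoint-support argument in \cite{HX}. It applies to equations of any support size.

\begin{lem}[Splitting an equation]\label{lem:split}
Let $\cV$ be the terminal face of $\cK(G)$-partial FR, and let $g\in\cV^\perp$ be nonzero and not strictly balanced. Suppose that
\begin{equation}\label{eq:local}
s_i\pm s_j\in G+\cV^\perp\qquad\text{for all distinct }i,j\in\supp(\hat g).
\end{equation}
Then $g$ is a linear combination of pair vectors that lie in $\cV^\perp$.
\end{lem}

\begin{proof}
Replacing $g$ by $-g$ if necessary, choose $t$ with $\hat g_t\ge\sum_{i\ne t}|\hat g_i|$. Equality holds because $g$ has a binary solution. For $i\in I:=\supp(\hat g)\setminus\{t\}$, put $r_i:=s_t+\sgn(\hat g_i)s_i$. Then
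\[
g=\sum_{i\in I}|\hat g_i|\,r_i .
\]
Let $Y\in L_\cV$. By \eqref{eq:unit}, $r_i^TYr_i=2+2\sgn(\hat g_i)s_t^TYs_i=2s_t^TYr_i$. Since $Y$ annihilates $\cV^\perp$,
\[
\sum_{i\in I}|\hat g_i|\,r_i^TYr_i=2s_t^TYg=0 .
\]
By \eqref{eq:local}, there are $r_i'\in G$ with $r_i-r_i'\in\cV^\perp$. Replacing $r_i$ by $r_i'$ does not change the last sum, so $\sum_i|\hat g_i|\,r_i'(r_i')^T\in L_\cV^\perp$. Lemma~\ref{lem:terminal} gives $r_i'\in\cV^\perp$, and hence $r_i\in\cV^\perp$.
\end{proof}

Call $G$ \emph{pair-closed} if $s_i\pm s_j\in G+\R g$ for all $g\in G$ and all distinct $i,j\in\supp(\hat g)$. Then \eqref{eq:local} holds for every $g\in G\cap\cV^\perp$. A generator set that contains all pair vectors is pair-closed, and this includes the $k$-sparse vectors for $k\ge3$. The set of $2$-sparse vectors is pair-closed as well. Indeed, the relevant pair vectors are supported on $\supp(g)\cup\{0\}$, which has at most three elements, and a multiple of $g$ cancels one entry.

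For a terminal face $\cV$, write $i\sim j$ if $s_i-s_j$ or $s_i+s_j$ lies in $\cV^\perp$. This is an equivalence relation on $\{0,\dots,n\}$. The class of $0$ collects the fixed variables. Within any other class, two variables are equal or complementary. Choose a set $J$ of class representatives with $0\in J$, and put
\[
\cE:=\spn\{\text{pair vectors in }\cV^\perp\},\qquad
\cB:=\cV^\perp\cap\spn\{s_j\mid j\in J\}.
\]

\begin{thm}[Face identified by $\FW_k$-partial FR]\label{thm:structure}
Let $k\ge2$, and let $\cV$ be the terminal face of $\FW_k$-partial FR on a relaxation. Then:
\begin{enumerate}
\item[(i)] $\cV^\perp=\cE\oplus\cB$, and $\cB$ is spanned by equations in at most $k$ variables each.
\item[(ii)] Every equation in $\cV^\perp\setminus\cE$, of any support size, is strictly balanced.
\item[(iii)] If $k=2$, then $\cV^\perp=\cE$.
\item[(iv)] If $k=3$, then $\cV^\perp$ is spanned by $\cE$ and by equations
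\begin{equation}\label{eq:k3}
x_l=\alpha x_i+\beta x_j,\qquad i,j,l\text{ distinct},\quad\alpha,\beta>0,\quad\alpha+\beta>1 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(i) No $s_j$ lies in $\cV^\perp$, since $s_j$ has no binary solution. Hence each $i$ has a unique representative $j(i)\in J$ and a unique sign $\epsilon_i$ with $s_i-\epsilon_is_{j(i)}\in\cV^\perp$. The linear map $\rho(s_i):=\epsilon_is_{j(i)}$ is a projection onto $\spn\{s_j\mid j\in J\}$, and $g-\rho(g)\in\cE$ for all $g$. It maps a pair vector in $\cV^\perp$ to a multiple of some $s_j$ lying in $\cV^\perp$, that is, to zero. Thus $\ker\rho=\cE$ and $\rho(\cV^\perp)=\cB$, which gives the direct sum. By Lemma~\ref{lem:terminal}, $\cB$ is spanned by images of $k$-sparse vectors, and $\rho$ does not increase the number of variables in an equation.

(iii) By \eqref{eq:three}, no $2$-sparse $g\in\cV^\perp$ is strictly balanced. Lemma~\ref{lem:split} puts every such $g$ in $\cE$, and these vectors span $\cV^\perp$.

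(ii) For $k=2$, the claim is empty by (iii). For $k\ge3$, all pair vectors are generators, so Lemma~\ref{lem:split} applies to every nonzero $g\in\cV^\perp$ that is not strictly balanced.

(iv) Let $g\in\cV^\perp\setminus\cE$ be $3$-sparse. By (ii) and \eqref{eq:three}, $g=g_ie_i+g_je_j+g_le_l$ with distinct $i,j,l\ge1$. Thus $x=0$ is a solution. Strict balance then says that two of the numbers $g_i$, $g_j$, $g_l$, $-(g_i+g_j+g_l)$ are positive and two are negative. Relabel so that $g_l$ has the sign of the last number, and scale so that $g_l=1$. This gives \eqref{eq:k3} with $\alpha=-g_i$ and $\beta=-g_j$.
\end{proof}

Part (iii) recovers the theorem of Hu and Xu. To see this, let $g\in\cV^\perp$ be nonzero and $2$-sparse. If $\hat g_0\ne0$, the proof of Lemma~\ref{lem:split} shows that all variables in $g$ are fixed. If $\hat g_0=0$, then $g$ is a multiple of some $e_i-e_j$, because it has a binary solution. So no complementation equations are needed for $k=2$.

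\subsection{Which faces occur}

For the full PSD cone, condition (c) below is a form of the correspondence between faces of the elliptope and ellipsoid fitting \cite{SCPW}. For a smaller cone, the matrix $Y$ may be indefinite. The necessity of (c) is an instance of the theorem of the alternative in \cite[Lemma~2]{PP}.

\begin{prop}[Exact criterion]\label{prop:criterion}
A subspace $\cV$ is the terminal face of $\cK(G)$-partial FR on some relaxation if and only if
\begin{enumerate}
\item[(a)] $\binom1x\in\cV$ for some $x\in\{0,1\}^n$;
\item[(b)] $\cV^\perp$ is spanned by vectors of $G$; and
\item[(c)] some $Y\in\cA$ with $\range(Y)\subseteq\cV$ satisfies $g^TYg>0$ for all $g\in G\setminus\cV^\perp$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\cV$ be terminal. Lemma~\ref{lem:terminal} gives (a) and (b). Take $V$ and $\widetilde L$ as in Lemma~\ref{lem:basic}. Since $V^TG$ is a finite union of subspaces, the convex hull of $\{uu^T\mid u\in V^TG,\ \|u\|=1\}$ is compact. It is disjoint from $\widetilde L^\perp$ by Lemma~\ref{lem:terminal}. Strict separation gives $R\in\spn(\widetilde L)$ with $u^TRu>0$ for all nonzero $u\in V^TG$. The matrix $Y=VRV^T$ satisfies the arrow constraints, which are homogeneous. Also $Y_{00}>0$, because $e_0\in G\setminus\cV^\perp$. Hence $Y/Y_{00}$ satisfies (c).

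Conversely, put $L:=\{Y\in\cA\mid\range(Y)\subseteq\cV\}$. By (a), this is a relaxation. Every $g\in G\cap\cV^\perp$ has $gg^T\in L^\perp$. By (c), no other generator appears in a matrix of $\cK(G)\cap L^\perp$. Since $L_\cV=L$, condition (b) gives $\Phi_G(\R^{n+1})=\Phi_G(\cV)=\cV$.
\end{proof}

We next show that Theorem~\ref{thm:structure} is sharp in two respects: the coefficients of a single equation, and the supports in a system. Part (i) rests on the strict form of the Delorme--Poljak theorem on balanced vectors \cite{DP,BP}. We prove the case we need.

\begin{prop}[Realization]\label{prop:real}\mbox{}
\begin{enumerate}
\item[(i)] If $g\in G$ is strictly balanced and has a binary solution, then $g^\perp$ is the terminal face of $\cK(G)$-partial FR on some relaxation. In particular, every equation \eqref{eq:k3} occurs for $\FW_3$.
\item[(ii)] Let $U\subseteq\R^n$ be the solution space of any homogeneous linear system with at most $k$ variables per equation. There is a nonsingular diagonal matrix $\Delta$ such that $\R\times\Delta U$ is the terminal face of $\FW_k$-partial FR on some relaxation.
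\end{enumerate}
\end{prop}

\begin{proof}
In both parts, (a) and (b) of Proposition~\ref{prop:criterion} are clear. For (c), it suffices to find a PSD matrix in $\cA$ whose range is the whole face. Suppose that $X\in\Sym^n_+$ and $\xi:=\diag(X)\in\range(X)$. For small $\varepsilon>0$, the matrix $X-\varepsilon\xi\xi^T$ is PSD with the same range as $X$. By the Schur complement,
\begin{equation}\label{eq:lift}
\begin{pmatrix}1&\varepsilon\xi^T\\ \varepsilon\xi&\varepsilon X\end{pmatrix}\in\cA
\quad\text{is PSD with range }\R\times\range(X).
\end{equation}

(i) After switching, we may assume that $x=0$ is a solution, so $g=\binom0a$. Put $a_0:=-\sum_{l\ge1}a_l$. By strict balance, the list $a_0,\dots,a_n$ has at least two entries of each sign. Given two entries $a_i,a_j$ of the same sign, let $w:=e_i/a_i-e_j/a_j\in\R^{n+1}$, and define $u\in\R^n$ by $u_l:=w_l-w_0$. Since $\sum_{l\ge0}a_l=\sum_{l\ge0}a_lw_l=0$,
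\[
a^Tu=0,\qquad a^T\diag(uu^T)=\sum_{l\ge0}a_lw_l^2=\frac1{a_i}+\frac1{a_j}.
\]
The last number can be given either sign. Let $\Pi$ be the orthogonal projector onto $a^\perp$. We can therefore choose $u$ and $c\ge0$ so that $X:=\Pi+cuu^T$ has $a^T\diag(X)=0$. Since $\range(X)=a^\perp$, \eqref{eq:lift} applies.

(ii) Let $\Pi$ be the orthogonal projector onto $U$. Choose $u\in U$ with $u_i\ne0$ whenever $\Pi_{ii}>0$. Put $\Delta_{ii}:=u_i/\Pi_{ii}$ for these $i$, and $\Delta_{ii}:=1$ otherwise. Then $X:=\Delta\Pi\Delta$ has range $\Delta U$ and diagonal $\Delta u$, so \eqref{eq:lift} applies.
\end{proof}

\subsection{Cones with combinatorial terminal faces}

Call a terminal face \emph{combinatorial} if $\cV^\perp=\cE$. After switching at a point of $P$, the equations of such a face are spanned by vectors $e_i$ and $e_i-e_j$ with $i,j\ge1$. The switched face therefore has a $\{0,1\}$ basis matrix with disjoint column supports. Up to complementing variables, this is the conclusion of Hu and Xu.

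\begin{thm}[Classification of search cones]\label{thm:class}
Let $G$ be a pair-closed generator set. The terminal face of $\cK(G)$-partial FR is combinatorial for every relaxation if and only if no strictly balanced vector in $G$ has a binary solution.
\end{thm}

\begin{proof}
Suppose that $G$ contains no such vector, and let $\cV$ be terminal. By Lemma~\ref{lem:terminal}, $\cV^\perp$ is spanned by generators with a binary solution. None is strictly balanced, so all lie in $\cE$ by Lemma~\ref{lem:split}.

Conversely, let $g\in G$ be such a vector. By Proposition~\ref{prop:real}(i), some terminal face has $\cV^\perp=\R g$. Pair vectors are not strictly balanced, so $\cE=\{0\}\ne\cV^\perp$.
\end{proof}

\begin{cor}[Larger cones with combinatorial faces]\label{cor:rooted}
Let $G$ consist of the subspaces $\spn\{e_0,e_i,e_j\}$ and any finite number of lines spanned by nonnegative vectors. Then $\cK(G)$ contains the SDD cone, and every terminal face of $\cK(G)$-partial FR is combinatorial.
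\end{cor}

\begin{proof}
The set $G$ contains all $2$-sparse vectors and all pair vectors. Equations in at most two variables are covered by \eqref{eq:three}. If $g\ge0$, then \eqref{eq:hat} gives $\hat g_0\ge\sum_{i\ge1}|\hat g_i|$, so $g$ is not strictly balanced.
\end{proof}

These cones detect the squared equation $x_1+x_2=1$, which SDD misses \cite[Section~5]{HX}. If one point $\bar x\in P$ is known, the search is still a second-order cone program. Only generators orthogonal to $\binom1{\bar x}$ can be used, so each block has order at most two.

\section{Maximum partial FR length for a given singularity degree}\label{sec:length}

We first bound the number of steps, and then construct a family that attains the bound. Throughout, $2\le k\le n$.

\begin{lem}[Upper bound]\label{lem:upper}
On a relaxation of singularity degree at most $d$, $\FW_k$-partial FR takes at most $\min\{n,n-k+d+1\}$ steps.
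\end{lem}

\begin{proof}
Each step lowers $\dim\cV$, which starts at $n+1$ and stays positive. This gives the bound $n$. If $n+1-k$ steps have been taken, the current face $\cV$ has $\dim\cV\le k$. All later steps are then full steps by Lemma~\ref{lem:basic}(ii). By monotonicity, $\Psi^d(\cV)$ is contained in $\Psi^d(\R^{n+1})$, which is the minimal face. So at most $d$ steps remain.
\end{proof}

The construction has three parts. A chain in the style of Sturm \cite[Example~2]{Sturm} makes $\FW_k$ remove $n-k$ variables one at a time. A Vandermonde block sets the singularity degree; Vandermonde matrices serve this purpose, in a different form, in \cite{HuShor,HuRLT}. Finally, an indefinite matrix $Z$ lets width $k+1$, but not width $k$, bypass the chain.

Fix $1\le d\le k-1$, and put
\[
p:=k-d,\qquad \tau:=n-d,\qquad B:=\{d+1,\dots,k\},\qquad b:=\sum_{i\in B}e_i\in\R^n .
\]
Define
\[
v_j:=\sum_{i=1}^d i^{\,2^{j-1}}e_i\quad(j=1,\dots,d),\qquad\text{so that}\qquad \diag(v_jv_j^T)=v_{j+1}\quad(j<d).
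\]
By Descartes' rule of signs, every square submatrix of $(i^{\,2^{j-1}})_{i,j=1}^d$ is nonsingular. Hence $v_1,\dots,v_d$ are independent, and there is a vector $h$ with
\[
\supp(h)=\{1,\dots,d\},\qquad h_1=1,\qquad h^Tv_j=0\quad(j<d).
\]
Define matrices in $\Sym^n$ by
\begin{align*}
Z&:=p\sum_{i\in B}E_{ii}-bb^T+\tfrac12(e_1b^T+be_1^T)+pE_{11},\\
Z_j&:=E_{j-1,j-1}-c_jE_{1j}\qquad(k<j\le n),
\end{align*}
where $c_{k+1}:=1+\tau^2$ and $c_j:=1$ for $j>k+1$. Let
\[
\cM:=\spn\{v_1v_1^T,\dots,v_{d-1}v_{d-1}^T,\ Z,\ Z_{k+1},\dots,Z_n\}.
\]
With $T$ the switching at $b$, set
\[
L_{n,k,d}:=\{Y(X)\mid X\in\cM\},\qquad
Y(X):=T\begin{pmatrix}1&\diag(X)^T\\ \diag(X)&X\end{pmatrix}T^T .
\]
This affine space lies in $\cA$ and contains $Y(0)=\binom1b\binom1b^T$. It therefore defines a relaxation of $P=\{b\}$.

We describe the steps inside $\R^n$. A subspace $U\subseteq\R^n$ stands for the face $T(\R\times U)$. The range of $Y(X)$ lies in $T(\R\times U)$ exactly when $X$ belongs to
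\[
\cM_U:=\{X\in\cM\mid\range(X)\subseteq U,\ \diag(X)\in U\}.
\]
A matrix $W=\sum_tg_tg_t^T$ is orthogonal to $Y(0)$ if and only if each $g_t$ has the form $T^T\binom0{f^t}$. In that case, $\langle W,Y(X)\rangle=\sum_t(f^t)^TXf^t$. The vector $T^T\binom0f$ has entries $b^Tf,\pm f_1,\dots,\pm f_n$, and we call its number of nonzero entries the \emph{width} of $f$. Call a finite family $(f^t)$ \emph{admissible at $U$} if
\[
\sum_t(f^t)^TXf^t=0\qquad\text{for all }X\in\cM_U .
\]
An $\FW_k$ step thus replaces $U$ by its subspace orthogonal to all admissible families whose vectors have width at most $k$. A full step does the same with no bound on the width.

The subspaces that will arise are
\[
U_j:=\spn\{e_1,\dots,e_j\},\qquad U':=U_k\cap b^\perp,\qquad N_i:=\spn\{v_1,\dots,v_i\},
\]
with $N_0=\{0\}$. They form a strictly decreasing chain
\begin{equation}\label{eq:chain}
U_n\supset\dots\supset U_k\supset U'\supset N_{d-1}\supset\dots\supset N_0 .
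\end{equation}

\begin{lem}[Reduced systems]\label{lem:reduced}
Put $\cM_i:=\spn\{v_lv_l^T\mid 1\le l\le i\}$. Then
\begin{align*}
\cM_{U_j}&=\cM_{d-1}+\spn\{Z,Z_{k+1},\dots,Z_j\}&&(k\le j\le n),\\
\cM_{U'}&=\cM_{d-1},\\
\cM_{N_i}&=\cM_{i-1}&&(1\le i\le d-1).
\end{align*}
A full step maps $U'$ to $N_{d-1}$, and maps $N_i$ to $N_{i-1}$ for $1\le i\le d-1$.
\end{lem}

\begin{proof}
For $l>k$, the only spanning matrix of $\cM$ with a nonzero $(1,l)$ entry is $Z_l$. So $Z_l$ cannot appear in a matrix of $\cM_{U_j}$ when $l>j$. The other spanning matrices are supported on the first $j$ coordinates. This proves the first formula.

A matrix in $\cM_{U'}\subseteq\cM_{U_k}$ must annihilate $b$. Since $v_l^Tb=0$ and $Zb=\frac p2e_1\ne0$, the coefficient of $Z$ vanishes. As $v_1,\dots,v_d\in U'$, the second formula follows.

Finally, the diagonal of $\sum_{l<d}\lambda_lv_lv_l^T$ is $\sum_{l<d}\lambda_lv_{l+1}$. It lies in $N_i$ exactly when $\lambda_l=0$ for all $l\ge i$. This gives the third formula.

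Whenever $\cM_U=\cM_i$, a family is admissible at $U$ exactly when all its vectors are orthogonal to $N_i$. This gives the claim about full steps.
\end{proof}

\begin{lem}[Singularity degree]\label{lem:sd}
The relaxation $L_{n,k,d}\cap\Sym^{n+1}_+$ has singularity degree $d$, and $\FW_{k+1}$-partial FR reaches its minimal face in $d$ steps.
\end{lem}

\begin{proof}
Every admissible family at $U_n$ is orthogonal to $N_{d-1}$, since $\cM_{d-1}\subseteq\cM$. Consider the family
\[
e_i\ \ (i\in B),\qquad h-\tau b,\qquad h+e_j\ \ (k<j\le n).
\]
Its vectors have width at most $k+1$ and span $N_{d-1}^\perp$. Let $Q$ be the sum of their outer products. Then $Q$ is orthogonal to $\cM_{d-1}$. The three groups of vectors give
\[
\langle Q,Z\rangle=p(p-1)+p(1-\tau)+p(n-k)=p(n-d-\tau)=0 .
\]
Also $Q_{kk}=1+\tau^2$, and $Q_{jj}=Q_{1j}=1$ for $j>k$. Hence $\langle Q,Z_j\rangle=0$ for all $j$, and the family is admissible.

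Both the full step and the $\FW_{k+1}$ step therefore map $U_n$ to $N_{d-1}$. By Lemma~\ref{lem:basic}(ii), the two procedures agree from then on. By Lemma~\ref{lem:reduced}, they take $d-1$ further steps and end at $N_0$. Lemma~\ref{lem:basic}(iii) completes the proof.
\end{proof}

The family above needs the vector $h-\tau b$, which has width $k+1$. The next lemma shows that no narrower vector can replace it.

\begin{lem}[Positivity at width $k$]\label{lem:Z}
Let $f\in N_{d-1}^\perp$ have width at most $k$. Then $f^TZf\ge0$. If equality holds, then $f$ agrees with a multiple of $b$ on the coordinates $1,\dots,k$.
\end{lem}

\begin{proof}
On the coordinates $1,\dots,d$, the vector $f$ agrees with $f_1h$. Put $\sigma:=b^Tf$ and $\nu:=\sum_{i\in B}f_i^2$, so that
\[
f^TZf=(p\nu-\sigma^2)+f_1\sigma+pf_1^2 .
\]
If $f_1=0$, both claims follow from the Cauchy--Schwarz inequality $\sigma^2\le p\nu$ and its equality case.

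Suppose that $f_1\ne0$. Then $f_1,\dots,f_d$ are all nonzero. Since the width is at most $d+p$, either $\sigma=0$ or $f_i=0$ for some $i\in B$. In both cases $\sigma^2\le(p-1)\nu$, so $p\nu-\sigma^2\ge\nu\ge\sigma^2/p$. Therefore
\[
f^TZf\ge\frac{\sigma^2}{p}+f_1\sigma+pf_1^2\ge\frac34\,pf_1^2>0 .\qedhere
\]
\end{proof}

\begin{thm}[Maximum $\FW_k$-partial FR length]\label{thm:length}
Let $2\le k\le n$ and $d\ge1$. Over all relaxations in $n$ binary variables with singularity degree at most $d$, the maximum number of steps of $\FW_k$-partial FR is
\[
\min\{n,\ n-k+d+1\}.
\]
For $d<k$, the maximum is attained by $L_{n,k,d}$, on which $\FW_{k+1}$-partial FR takes only $d$ steps.
\end{thm}

\begin{proof}
Lemma~\ref{lem:upper} gives the upper bound. It equals $n$ for all $d\ge k-1$, so we may assume $d\le k-1$. In view of Lemma~\ref{lem:sd}, it suffices to show that $\FW_k$-partial FR visits every subspace in \eqref{eq:chain}.

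Let $k\le j\le n$, and let $(f^t)$ be admissible at $U_j$ with widths at most $k$. Testing against $\cM_{d-1}$ gives $f^t\in N_{d-1}^\perp$ for all $t$. Testing against $Z$ and using Lemma~\ref{lem:Z} then shows that each $f^t$ agrees with a multiple of $b$ on the first $k$ coordinates. In particular, $f^t_1=0$.

Suppose that $j>k$. For $k<l\le j$, testing against $Z_l$ gives $\sum_t(f^t_{l-1})^2=0$. Thus $f^t_k=\dots=f^t_{j-1}=0$. Since $b_k=1$, the first $k$ coordinates of $f^t$ vanish as well, so $f^t\in U_{j-1}^\perp$. On the other hand, the single vector $e_j$ has width one and is admissible, because every matrix in $\cM_{U_j}$ has a zero $(j,j)$ entry. The step therefore maps $U_j$ to $U_{j-1}$.

Suppose that $j=k$. Then every $f^t$ is orthogonal to $U'$. The single vector $b$ has width $p+1\le k$ and is admissible, because $v_l^Tb=0$ and $b^TZb=0$. The step therefore maps $U_k$ to $U'$.

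So far, $n-k+1$ steps have been taken. The subspace $T(\R\times U')$ has dimension $k$, so all later steps are full steps. By Lemma~\ref{lem:reduced}, there are exactly $d$ of them.
\end{proof}

As an illustration, take $n=4$, $k=3$ and $d=1$. Then $\FW_3$-partial FR first imposes $x_4=0$, next $x_2+x_3=2$, and finally $x=(0,1,1,0)$. Width four reaches the same face at once, using the matrix of
\[
(1-x_2)^2+(1-x_3)^2+(x_1+3x_2+3x_3-6)^2+(x_1+x_4)^2 .
\]

\begin{remark}[Reduced coordinates]\label{rem:bases}
Theorem~\ref{thm:length} also holds if $\FW_k$ is imposed on the reduced matrix, provided that faces spanned by unit vectors are parametrized by those vectors. The upper bound holds for arbitrary bases. In the construction, $T(\R\times U_j)=\spn\{e_0,\dots,e_j\}$ for $j\ge k$, so Lemma~\ref{lem:basic}(i) applies. On all later faces the reduced matrix has order at most $k$, and the basis is irrelevant.
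\end{remark}

\section{A linearly constrained family with singularity degree one}\label{sec:linear}

The relaxations $L_{n,k,d}$ use general quadratic constraints. For DD and SDD, linear equations with small coefficients suffice. For $n\ge3$, define vectors in $\R^{n+1}$ by
\[
q_2:=3e_2-e_0-e_1-e_3,\qquad q_j:=2e_j-e_{j-1}-e_{j+1}\ \ (3\le j<n),\qquad q_n:=e_n-e_{n-1}.
\]
For $n=2$, use only $q_2:=2e_2-e_0-e_1$. These equations are equivalent to $x_2=\dots=x_n$ and $2x_2=1+x_1$, so their only binary solution is the all-ones vector. We impose each in both linear and squared form:
\[
L_n:=\{Y\in\cA\mid q_j^TYe_0=0,\ \ q_j^TYq_j=0\ \ (j=2,\dots,n)\}.
\]

\begin{thm}[Maximum DD and SDD length at singularity degree one]\label{thm:linear}
For every $n\ge2$, the relaxation $L_n\cap\Sym^{n+1}_+$ has singularity degree one, and both DD- and SDD-partial FR take $n$ steps on it.
\end{thm}

\begin{proof}
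The numbers $D_{ij}:=(e_i-e_j)^TY(e_i-e_j)$ with $0\le i<j\le n$ are free coordinates on $\cA$. The inverse map is $Y_{ij}=1-\frac12(D_{0i}+D_{0j}+D_{ij})$, where $D_{ii}=0$. If the entries of $q$ sum to zero, then
\[
q^TYe_0=-\sum_iq_iD_{0i},\qquad q^TYq=-\sum_{i<j}q_iq_jD_{ij}.
\]
The constraints in linear form thus say that, for some $c\in\R$,
\begin{equation}\label{eq:lin}
D_{02}=\dots=D_{0n}=c,\qquad D_{01}=2c .
\end{equation}
Given \eqref{eq:lin}, the squared constraints say that $D_{n-1,n}=0$ and, if $n\ge3$, that
\begin{equation}\label{eq:sq}
D_{13}=3D_{12}+3D_{23},\qquad D_{j-1,j+1}=2D_{j-1,j}+2D_{j,j+1}\quad(3\le j<n).
\end{equation}

We first compute the singularity degree. Put
\[
Q:=\sum_{j=2}^nq_jq_j^T,\qquad H:=(e_1-e_0)(e_1-e_0)^T-2(e_2-e_0)(e_2-e_0)^T .
\]
Both matrices lie in $L_n^\perp$, the second by \eqref{eq:lin}, and both annihilate the all-ones vector $\mathbf 1$. On the subspace $\{z_0=0\}$, the form $Q$ is PSD and vanishes only on multiples of $u=(0,2,1,\dots,1)^T$. Since $u^THu=2>0$, the form $Q+\varepsilon H$ is positive definite on this subspace for small $\varepsilon>0$. It is therefore PSD on $\R^{n+1}$ with kernel $\R\mathbf 1$, and it exposes the minimal face in one step.

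We next determine the first partial step. Let $W\in\FW_2\cap L_n^\perp$. Since $\mathbf 1\mathbf 1^T\in L_n$, every $2$-sparse factor of $W$ is orthogonal to $\mathbf 1$. Hence
\[
W=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^T,\qquad w_{ij}\ge0 .
\]
Choose $Y\in L_n$ as follows. Take $c=1$ in \eqref{eq:lin} and $D_{n-1,n}=0$, let \eqref{eq:sq} define its left-hand sides, and set all other $D_{ij}$ to one. Then $D_{ij}>0$ for every pair except $(n-1,n)$. From $0=\langle W,Y\rangle=\sum_{i<j}w_{ij}D_{ij}$, we see that $W$ is a multiple of $(e_n-e_{n-1})(e_n-e_{n-1})^T$. This matrix is DD and lies in $L_n^\perp$. So the first step of either procedure imposes exactly $x_{n-1}=x_n$.

Use the basis $V=(e_0\ \cdots\ e_{n-2}\ \ e_{n-1}+e_n)$, to which Lemma~\ref{lem:basic}(i) applies. For $n\ge3$, we have $V^Tq_n=0$, and $V^Tq_2,\dots,V^Tq_{n-1}$ are the vectors defining $L_{n-1}$. The last two arrow constraints coincide. Thus the reduced system is $L_{n-1}$. For $n=2$, we have $V^Tq_2=e_1-e_0$, so a second step fixes the remaining variable and the procedure ends. By induction, there are $n$ steps.
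\end{proof}

The singularity degree cannot be lowered further, since no step is possible at degree zero. The squared constraints are needed: the linear form alone gives the Shor relaxation, whose minimal face is exposed by one DD matrix \cite[proof of Theorem~3.1]{HuShor}. Theorem~\ref{thm:linear} makes no claim about the formulation that also imposes all products $Yq_j=0$.

\section{Conclusion}

At every factor width, the terminal face of partial FR is described by fixed, equal and complementary variables together with strictly balanced equations. The SDD faces are combinatorial because a strictly balanced equation with a binary solution needs three variables. Among pair-closed cones, the absence of such generators is exactly what makes all terminal faces combinatorial.

For $2\le k\le n$, restricting the search to width $k$ can cost $n-k+1$ steps beyond the singularity degree, and never more. This cost already appears at singularity degree one, and it can vanish when the width is raised by one.

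\begin{thebibliography}{99}

\bibitem{BP} W.~Barrett and S.~Pierce, \emph{Null spaces of correlation matrices}, Linear Algebra Appl., 368 (2003), pp.~129--157.

\bibitem{Boman} E.~G. Boman, D.~Chen, O.~Parekh, and S.~Toledo, \emph{On factor width and symmetric H-matrices}, Linear Algebra Appl., 405 (2005), pp.~239--248.

\bibitem{BW} J.~Borwein and H.~Wolkowicz, \emph{Regularizing the abstract convex program}, J. Math. Anal. Appl., 83 (1981), pp.~495--530.

\bibitem{DP} C.~Delorme and S.~Poljak, \emph{Combinatorial properties and the complexity of a max-cut approximation}, European J. Combin., 14 (1993), pp.~313--333.

\bibitem{HuShor} H.~Hu, \emph{On the singularity degree of Shor relaxations for 0--1 programs}, arXiv:2607.12476, 2026.

\bibitem{HuRLT} H.~Hu, \emph{Sharp singularity-degree bounds for equality-generated SDP--RLT relaxations of binary programs}, arXiv:2608.29945, 2026.

\bibitem{HSX} H.~Hu, B.~Smith, and M.~Xu, \emph{Face identification via polyhedral relaxations for binary programs: a comparison with factor-width partial facial reduction}, arXiv:2608.15676, 2026.

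\bibitem{HX} H.~Hu and M.~Xu, \emph{Face structure in partial facial reduction of semidefinite relaxations of binary programs}, arXiv:2607.25689, 2026.

\bibitem{PP} F.~Permenter and P.~Parrilo, \emph{Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone}, Math. Program., 171 (2018), pp.~1--54; arXiv:1408.4685.

\bibitem{SCPW} J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky, \emph{Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting}, SIAM J. Matrix Anal. Appl., 33 (2012), pp.~1395--1416.

\bibitem{Sturm} J.~F. Sturm, \emph{Error bounds for linear matrix inequalities}, SIAM J. Optim., 10 (2000), pp.~1228--1248.

\end{thebibliography}

\end{document}
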